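\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\begin{document}
\title{Shared Copies: The Optimal Trade-off between big-M Size and Convex Hull Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The optimal trade-off between size and strength}
\institute{}
\maketitle

\begin{abstract}
For $m$ disjunctions of bounded size over a common domain with $f$ inequalities, the big-M formulation has $O(f+m)$ inequalities and the convex hull formulation has order $fm$. This work determines how strong a formulation of intermediate size can be. We introduce ``$P$-copy'' formulations, in which all disjunctions share $P$ copies of the variables. Under a Euclidean scaling of the constraints, $P=2^{O(1/\varepsilon^2)}\log m$ copies bring the relaxation within tolerance $\varepsilon$ of the convex hull of the entire system, for any convex domain. We prove that no linear formulation achieves a better rate. For $f=m$ and $(\log m)^2\le P\le m^{1-\delta}$, the least worst-case error attainable with $P$ times the big-M size is $\Theta(1/\sqrt{\log P})$. Both the sharing and the scaling are necessary: without either one, a fixed error can require almost the full size of the convex hull formulation.
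\end{abstract}

\section{Introduction}
A disjunctive program usually contains many disjunctions on the same variables, for example one per neuron of a network layer or one per data point of a clustering problem. The big-M formulation writes down the common domain once, but its continuous relaxation can be weak. The convex hull formulation \cite{balas85,ceria} convexifies each disjunction exactly, at the price of a copy of the domain for every term of every disjunction. Its size is therefore a product where the big-M size is a sum.

Kronqvist, Misener and Tsay \cite{kmt21,kmt22} proposed the $P$-split formulations to fill the space between the two. They showed that, under suitable assumptions, these form a hierarchy, and that intermediate levels often solve fastest; see also \cite{tsay}. Other work reduces or removes the copies for disjunctions with special structure \cite{anderson,lee,vielma}. Conforti et al.\ \cite{conforti} proved that a polynomial-size formulation for the hull of two polytopes in $\R^n$ can need $\Omega(n)$ additional variables, and $\Omega(n/\log n)$ for an approximation. These results treat one disjunction at a time. They leave open how much strength a given size can buy for a whole program.

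This paper answers that question for disjunctions with few constraints. The main idea is to let all disjunctions share the same $P$ copies of the variables. Each copy is tied to a random guess for the values of the constraint functions, and the disjunctions act on the guesses. For any fixed tolerance, logarithmically many copies suffice. The relaxation even approximates the convex hull of all disjunctions jointly, which is the target of multi-neuron relaxations \cite{mao,singh}. Our main result is that the error $O(1/\sqrt{\log P})$ of this construction is optimal among all linear formulations, over almost the whole range of sizes between big-M and convex hull (Corollary~\ref{cor:law}).

Section 2 derives the $P$-copy formulation and its properties, and shows by example that formulating the disjunctions separately cannot match it. Section 3 proves the lower bounds for arbitrary linear formulations.

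\subsection{Background}
We study systems of $m$ disjunctions
\begin{equation}\label{eq:system}
\begin{aligned}
&\underset{l\in\mathcal D_j}{\lor}\begin{bmatrix} g_k(\bx)+\mathbf d_k^T\by_j\le b_k\quad\forall k\in\mathcal C_{jl}\end{bmatrix},\quad \by_j\in\Y_j &&\forall j\in\{1,\dots,m\}\\
&\bx\in\X\subset\R^n,
\end{aligned}
\end{equation}
where $\X$ and the $\Y_j$ are nonempty, convex and compact. The variables $\bx$ are common to all disjunctions, while $\by_j$ belongs to disjunction $j$. The binary variable $\lambda_{jl}$ selects term $l$. The index sets $\mathcal C_{jl}$ are disjoint, and $\mathcal C_j=\bigcup_l\mathcal C_{jl}$.

\begin{assumption}\label{as:scale}
The $g_k$ are continuous and convex, and $g_k(\bx)=w_k^T\phi(\bx)$ on $\X$ for vectors with $\norm{w_k}_2\le1$ and a map $\phi$ from $\X$ to a Euclidean unit ball.
\end{assumption}
\begin{assumption}\label{as:few}
Each disjunction has at most $q$ terms and at most $q$ constraints.
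\end{assumption}

Assumption \ref{as:scale} fixes the units in which violations are measured. It covers the following cases, with constants moved into $b_k$.
\begin{itemize}
\item \emph{Linear constraints over any domain.} Scale $\X$ into the unit ball, normalize the rows, and take $\phi(\bx)=\bx$.
\item \emph{Squared distances} $\norm{\bx-\mathbf c}_2^2$, with $\bx$ and $\mathbf c$ in the unit ball. Divide by $\sqrt{10}$ and take $\phi(\bx)=(\bx,\norm{\bx}_2^2)/\sqrt2$.
\item \emph{Convex separable Lipschitz functions} $\sum_i h_i(x_i)$ on $[0,1]^n$. Scale so that the Lipschitz constant times the diameter $\sqrt n$ is at most one. Take $w=\sqrt n\,(h_i')_i$ and $\phi(\bx)=(\mathbf 1_{[0,x_i]})_i/\sqrt n$ in $L^2([0,1])^n$, and project onto the span of the $w_k$.
\end{itemize}

We measure strength by the feasibility tolerance with which a relaxed point can be written as a convex combination. Let $V_j(\bx,\by_j,l)=\max_{k\in\mathcal C_{jl}}(g_k(\bx)+\mathbf d_k^T\by_j-b_k)_+$ be the violation of term $l$.

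\begin{definition}
A \emph{mixture} for $(\bx,\by,\boldsymbol\lambda)$ is a finitely supported random choice of $\tilde\bx\in\X$ and $(\tilde\by_j,\tilde l_j)\in\Y_j\times\mathcal D_j$ with $\E\tilde\bx=\bx$, $\E\tilde\by_j=\by_j$ and $\Pr[\tilde l_j=l]=\lambda_{jl}$ for all $j,l$. A formulation has \emph{hull error} at most $\varepsilon$ if, for every point of its continuous relaxation and every $j$, some mixture has $\E V_j(\tilde\bx,\tilde\by_j,\tilde l_j)\le\varepsilon$. It has \emph{joint error} at most $\varepsilon$ if every such point has one mixture that works for all $j$.
\end{definition}

Hull error zero means that the relaxation is at least as tight as that of the convex hull formulation. Joint error zero is the stronger property that it gives the convex hull of the whole system. The \emph{size} of a linear formulation is its number of inequalities. Our lower bounds allow any number of equations and auxiliary variables.

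\section{Relaxations with shared copies}
A copy of $\bx$ can serve every disjunction if the values of all the $g_k$ on that copy are approximately known. We therefore attach numbers $\hat g_{ks}$ to each copy $s\in\{1,\dots,P\}$. Requiring every point to have one copy that is right for all $k$ can force at least $m$ copies. It is enough that each disjunction sees good guesses on average.

\begin{definition}
The table $(\hat g_{ks})$ is an \emph{$\varepsilon$-codebook} if every $\bx\in\X$ has a probability vector $p\in\R^P$ with
\begin{equation}\label{eq:codebook}
\sum_{s=1}^P p_s\max_{k\in\mathcal C_j}|g_k(\bx)-\hat g_{ks}|\le\varepsilon/2\qquad\forall j.
\end{equation}
\end{definition}

Given a table and valid big-M coefficients $M_k$, the \emph{$P$-copy formulation} consists of the following constraints, for all $j$, $s$ and $l\in\mathcal D_j$:
\begin{subequations}\label{eq:pcopy}
\begin{align}
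&\bx=\textstyle\sum_s\bx^s,\quad \bx^s\in p_s\X,\quad \sum_sp_s=1\label{eq:pa}\\
&\textstyle\sum_l\pi_{jsl}=p_s,\quad\sum_s\pi_{jsl}=\lambda_{jl}\\
&\by_j=\textstyle\sum_{s,l}\by^{jsl},\quad\by^{jsl}\in\pi_{jsl}\Y_j\label{eq:pc}\\
&p_s\,g_k(\bx^s/p_s)\le\hat g_{ks}\,p_s+\alpha_{js}&&\forall k\in\mathcal C_j\label{eq:pd}\\
&\hat g_{ks}\,\pi_{jsl}+\mathbf d_k^T\by^{jsl}\le b_k\pi_{jsl}+\zeta_{jsl}&&\forall k\in\mathcal C_{jl}\label{eq:pe}\\
&\textstyle\sum_s\alpha_{js}+\sum_{s,l}\zeta_{jsl}\le\varepsilon\label{eq:pf}\\
&g_k(\bx)+\mathbf d_k^T\by_j\le b_k+M_k(1-\lambda_{jl})&&\forall k\in\mathcal C_{jl}\label{eq:pg}\\
&p_s,\ \pi_{jsl},\ \alpha_{js},\ \zeta_{jsl}\ge0,\quad\lambda_{jl}\in\{0,1\}.
\end{align}
\end{subequations}
The perspective in \eqref{eq:pd} is taken to be zero at $p_s=0$. The relaxation is convex, and there are no binary variables beyond those of big-M.

\begin{proposition}\label{prop:correct}
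If the table is an $\varepsilon$-codebook, then the projection of \eqref{eq:pcopy} onto $(\bx,\by,\boldsymbol\lambda)$ is the feasible set of \eqref{eq:system}.
\end{proposition}
\begin{proof}
Constraints \eqref{eq:pa}--\eqref{eq:pc} imply $\bx\in\X$, $\by_j\in\Y_j$ and $\sum_l\lambda_{jl}=1$, and \eqref{eq:pg} enforces the selected terms. Conversely, take a feasible point of \eqref{eq:system} and $p$ as in \eqref{eq:codebook}. Set $\bx^s=p_s\bx$, $\pi_{jsl}=p_s\lambda_{jl}$, $\by^{jsl}=\pi_{jsl}\by_j$, and
\[
\alpha_{js}=p_s\max_{k\in\mathcal C_j}|g_k(\bx)-\hat g_{ks}|,\qquad\zeta_{jsl}=\lambda_{jl}\alpha_{js}.
\]
Then \eqref{eq:pf} follows from \eqref{eq:codebook}, and the other constraints hold by substitution.\qed
\end{proof}

\begin{remark}\label{rem:size}
Let the $g_k$ be linear, let $\X$ have $f$ inequalities, and let each $\Y_j$ have at most $q$. For fixed $q$, formulation \eqref{eq:pcopy} is linear and has size $O(P(f+m))$. The big-M and convex hull formulations have sizes of order $f+m$ and $fm$.
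\end{remark}

\subsection{Properties of the $P$-copy formulation}
We first show that a short random table is a codebook. The lemma is a form of the known fact that inner products can be estimated from $O(1/\varepsilon^2)$ bits \cite{knr}, with a small overhead for removing shared randomness \cite{newman}. Its proof combines the perceptron covering argument of \cite{zhang} with importance sampling from a random codebook, as in \cite{havasi}.

\begin{lemma}\label{lem:codebook}
Let $\varepsilon,\tau\in(0,1)$, $\eta=\varepsilon/10$ and $\sigma=\eta/\sqrt{2\ln(2q)}$. Draw $\xi_1,\dots,\xi_P$ independently from $N(0,\sigma^2I)$, and let $\hat g_{ks}$ be $w_k^T\xi_s$ clipped to $[-1,1]$. If
\begin{equation}\label{eq:Pbound}
P\ge2\eta^{-2}(2q)^{8/\eta^2}\left(\eta^{-2}\ln(2mq+1)+\ln(m/\tau)\right),
\end{equation}
then the table is an $\varepsilon$-codebook with probability at least $1-\tau$.
\end{lemma}
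\begin{proof}
Given $\bx\in\X$, start from $u=0$. While some $k$ has $|w_k^T(\phi(\bx)-u)|>\eta$, add $\pm\eta w_k$ to $u$, with the sign of this inner product. Each step decreases $\norm{\phi(\bx)-u}_2^2$ by more than $\eta^2$. The process therefore stops within $\eta^{-2}$ steps, at a point with
\begin{equation}\label{eq:net}
\norm u_2\le2,\qquad|g_k(\bx)-w_k^Tu|\le\eta\quad\forall k.
\end{equation}
As $\bx$ varies, at most $(2mq+1)^{1/\eta^2}$ end points $u$ occur.

Fix an end point $u$ and an index $j$, and define
\begin{align*}
W(\xi)&=\exp\left(\frac{2\xi^Tu-\norm u_2^2}{2\sigma^2}\right)\mathbf 1[(\xi-u)^Tu\le0],\\
e_j(\xi)&=\min\Big\{2,\ \max_{k\in\mathcal C_j}|w_k^T(\xi-u)|\Big\}.
\end{align*}
Then $0\le W\le\Lambda:=e^{2/\sigma^2}=(2q)^{4/\eta^2}$. The exponential factor is the density of $N(u,\sigma^2I)$ relative to $N(0,\sigma^2I)$. Hence $\E W\ge1/2$, and the standard bound on a Gaussian maximum gives $\E[We_j]\le\sigma\sqrt{2\ln(2q)}=\eta$. Thus $W\cdot(e_j-4\eta)$ has mean at most $-\eta$ and lies in an interval of length $2\Lambda$. By Hoeffding's inequality,
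\begin{equation}\label{eq:hoeffding}
\sum_sW(\xi_s)\,(e_j(\xi_s)-4\eta)<0
\end{equation}
fails with probability at most $\exp(-P\eta^2/(2\Lambda^2))$. By \eqref{eq:Pbound}, it holds for all $u$ and $j$ with probability at least $1-\tau$.

In that event the weights $W(\xi_s)$ are not all zero. They do not depend on $j$, so we may take $p_s$ proportional to $W(\xi_s)$. Since $g_k(\bx)\in[-1,1]$, \eqref{eq:net} gives $|g_k(\bx)-\hat g_{ks}|\le\eta+e_j(\xi_s)$ for $k\in\mathcal C_j$. By \eqref{eq:hoeffding}, the left side of \eqref{eq:codebook} is at most $5\eta=\varepsilon/2$.\qed
\end{proof}

The next theorem gives the strength of the relaxation.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Under Assumptions \ref{as:scale} and \ref{as:few}, let $\varepsilon,\tau\in(0,1)$ and
\[
P\ge(2q)^{C/\varepsilon^2}\ln(2m/\tau).
\]
With the table of Lemma \ref{lem:codebook}, \eqref{eq:pcopy} is a correct formulation of \eqref{eq:system} with probability at least $1-\tau$. Its joint error is at most $\varepsilon$ for every table.
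\end{theorem}
\begin{proof}
For large $C$ the hypothesis implies \eqref{eq:Pbound}, so correctness follows from Lemma \ref{lem:codebook} and Proposition \ref{prop:correct}.

Consider a point of the continuous relaxation. Draw $s$ with probability $p_s$ and set $\tilde\bx=\bx^s/p_s$. Then, for each $j$, draw $\tilde l_j=l$ with probability $\pi_{jsl}/p_s$ and set $\tilde\by_j=\by^{jsl}/\pi_{jsl}$. Copies of weight zero vanish, so this is a mixture by \eqref{eq:pa}--\eqref{eq:pc}. Dividing \eqref{eq:pd} by $p_s$, dividing \eqref{eq:pe} by $\pi_{jsl}$, and adding gives
\[
V_j(\tilde\bx,\tilde\by_j,l)\le\alpha_{js}/p_s+\zeta_{jsl}/\pi_{jsl}.
\]
The pair $(s,l)$ has probability $\pi_{jsl}$, so \eqref{eq:pf} yields $\E V_j\le\varepsilon$ for all $j$.\qed
\end{proof}

The number of copies is independent of $n$ and of the shape of $\X$. Because the error is joint, it also controls objective values.

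\begin{corollary}\label{cor:bound}
Consider minimizing a linear objective over \eqref{eq:system}, and let $\mu_j\ge0$. Let $z_\mu$ be the minimum of the objective plus $\sum_j\mu_jV_j$ over $\X\times\prod_j(\Y_j\times\mathcal D_j)$. Then the relaxation of \eqref{eq:pcopy} has value at least $z_\mu-\varepsilon\sum_j\mu_j$.
\end{corollary}
\begin{proof}
Take the expectation of the penalized objective under the mixture.\qed
\end{proof}

When the penalty is exact, $z_\mu$ is the mixed-integer optimum. A mixture respects every fixed binary variable, so the corresponding bound holds at each node of a branch-and-bound tree.

\subsection{Illustrative example}
The nonconvex half $y\le\max\{0,t(\bx)\}$ of a ReLU neuron is the disjunction
\begin{equation}\label{eq:relu}\tag{ReLU}
\begin{bmatrix}y\le t(\bx)\end{bmatrix}\ \lor\ \begin{bmatrix}y\le0\end{bmatrix},\qquad y\in[0,1].
\end{equation}
Whichever term is selected, its violation $V$ satisfies
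\begin{equation}\label{eq:viol}
y\le t(\bx)_++V.
\end{equation}
Consider a layer of $n$ such neurons on $\X=[-1,1]^n$, each with $t(\bx)=a^T\bx/n$ for its own $a\in\{\pm1\}^n$. Assumption \ref{as:scale} holds with $\phi(\bx)=\bx/\sqrt n$.

The big-M constraints $y\le t(\bx)+\lambda_2$ and $y\le\lambda_1$ have hull error at most $1/2$. To see this, keep $\tilde\bx=\bx$, and let $\tilde y=y/\lambda_1$ in the first term and $\tilde y=0$ in the second. The mean violation is the positive part of $\lambda_1(y-t)+\lambda_2y\le2\lambda_1\lambda_2$. No small formulation of a single neuron does much better.

\begin{proposition}\label{prop:separate}
Suppose that a formulation of this layer consists of $\bx\in\X$ and, for each neuron, a valid linear system in $\bx$, the variables $y,\boldsymbol\lambda$ of that neuron, and auxiliary variables of its own. If one of these systems has $N$ inequalities, then the hull error is at least $\frac12\left(1-\frac{N+1}n\right)$.
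\end{proposition}
\begin{proof}
Substitute $\lambda_2=1-\lambda_1$, and let $Q$ be the projection of that system onto $(\bx,y,\lambda_1)$. The feasible points of \eqref{eq:relu} affinely span $\R^{n+2}$, so the solutions of the homogeneous equations of the system project onto $\R^{n+2}$. Those that also annihilate the $N$ inequality rows project into the lineality space of $Q$, which therefore has codimension at most $N$.

Let $U$ be the space of all $\bx$ such that $t(\bx)=0$ and $(\bx,0,0)$ lies in this lineality space. It has codimension at most $N+1$, so a vertex $\bx^*$ of $U\cap\X$ has at most $N+1$ coordinates other than $\pm1$. The set $Q$ contains the midpoint $(0,\frac12,\frac12)$ of $(a,1,1)$ and $(-a,0,0)$, and hence also $(\bx^*,\frac12,\frac12)$. The other neurons can be satisfied with $y=0$.

In any mixture, $\tilde x_i=x_i^*$ where $x_i^*=\pm1$, and $\E|\tilde x_i-x_i^*|\le1$ elsewhere. Since $\E t(\tilde\bx)=0$, we get $\E t(\tilde\bx)_+=\frac12\E|t(\tilde\bx)|\le\frac{N+1}{2n}$. Now take expectations in \eqref{eq:viol}.\qed
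\end{proof}

In particular, a $P$-split formulation of each neuron closes only an $O(P/n)$ fraction of the worst-case big-M error, whatever the partition. Separate formulations need at least $n(n/2-1)$ inequalities to reach error $1/4$. The $P$-copy formulation reaches any fixed joint error with $O(n\log n)$ inequalities and variables.

\section{Comparison with all linear formulations}
We now show that no other way of sharing variables improves the rate of Theorem \ref{thm:upper}. The starting point is the standard one: factor a slack matrix \cite{bfps,yannakakis} and test each nonnegative rank-one term against a fixed weight function \cite{rothvoss}. The difficulty is to make the size of the domain and the number of disjunctions multiply. For this we build the domain from $H$ blocks, and show that each inequality of a formulation can help in only logarithmically many of them.

\subsubsection{The instances}
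Let $\mathcal A,\mathcal V_1,\dots,\mathcal V_B$ be finite sets and $\mathcal V=\prod_h\mathcal V_h$. Take functions $z_h:\mathcal A\times\mathcal V_h\to\R$, write $z(a,v)=\sum_hz_h(a,v_h)$, and suppose that $|z|\le R$. The domain $\X$ has variables $x_{i,h,u}$ for $i\le H$, $h\le B$ and $u\in\mathcal V_h$. It is defined by
\begin{equation}\label{eq:domain}
\bx\ge0,\qquad\sum_{u\in\mathcal V_h}x_{i,h,u}=\nu_i\quad\forall i,h,\qquad\sum_{i=1}^H\nu_i=1,
\end{equation}
where $\nu_i$ denotes the common value of the $B$ sums in block $i$. There are $H\sum_h|\mathcal V_h|$ inequalities. The domain is the convex hull of the points $\bx^{i,v}$, $v\in\mathcal V$, which have ones at the positions $(i,h,v_h)$ and zeros elsewhere. For each $a\in\mathcal A$ we impose \eqref{eq:relu} with output $y_a$ and
\begin{equation}\label{eq:ta}
t_a(\bx)=\frac1R\sum_{i,h,u}z_h(a,u)\,x_{i,h,u}.
\end{equation}
Thus $t_a(\bx^{i,v})=z(a,v)/R$, and $|t_a|\le1$ on $\X$.

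For $\gamma\in\R^B$, define a function on $\mathcal A\times\mathcal V$ by
\[
F_\gamma=\sum_h|z_h-\gamma_h|+\Big|\sum_h\gamma_h\Big|-|z|.
\]
The triangle inequality gives
\begin{equation}\label{eq:Fbounds}
0\le F_\gamma\le2\sum_h|z_h-\gamma_h|.
\end{equation}
Fix a set $\Gamma\subset\R^B$ with $K$ elements. Let $\bar F$ and $F_{\min}$ be the pointwise average and minimum of $F_\gamma$ over $\Gamma$, and let $F_{\max}$ be the largest value that any of these $F_\gamma$ takes. Unless a mixture is specified, expectations below are over independent uniform arguments.

\begin{lemma}\label{lem:sum}
Let $\rho,\beta\in(0,1]$, and let $\chi:\mathcal A\times\mathcal V\to[-1,1]$ satisfy
\begin{equation}\label{eq:rect}
\E[\theta(a)\psi(v)\chi(a,v)]\le\rho\,\E\theta\,\E\psi+\beta
\end{equation}
for all $\theta:\mathcal A\to[0,1]$ and $\psi:\mathcal V\to[0,1]$. Suppose that
\[
0<\Delta\le\E[\bar F\chi]-\rho\,\E\bar F-2\,\E F_{\min}.
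\]
Then a linear formulation of the instance with hull error at most $\Delta/(16R)$ has size $N$ satisfying
\[
N+1\ge\frac{\Delta H}{132\,KF_{\max}\,\beta\ln(3H/\beta)}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a slack matrix.} For $a\in\mathcal A$ and $\bg=(\gamma^1,\dots,\gamma^H)\in\Gamma^H$, let
\[
\ell_{a,\bg}(\bx)=\sum_{i,h,u}|z_h(a,u)-\gamma_h^i|\,x_{i,h,u}+\sum_i\Big|\sum_h\gamma_h^i\Big|\,\nu_i.
\]
This linear function is at least $R|t_a|$ at every $\bx^{i,v}$, and hence on $\X$. By \eqref{eq:viol}, $2y_a-t_a\le|t_a|+2V$. Averaging over a mixture shows that the relaxation satisfies
\[
R\,(2y_a-t_a(\bx))\le\ell_{a,\bg}(\bx)+\Delta/8.
\]
At the feasible point with $\bx=\bx^{i,v}$ and all outputs $y_a=t_a(\bx)_+$, the slack is
\[
S(a,\bg;i,v)=F_{\gamma^i}(a,v)+\Delta/8.
\]
Fix a lift of each of these points to the formulation. By Farkas' lemma, the slack of a valid inequality is a nonnegative combination of the $N$ slacks of the formulation and the constant one. Hence
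\begin{equation}\label{eq:factor}
S(a,\bg;i,v)=\sum_rc_r\,\theta_r(a,\bg)\,\psi_r(i,v)
\end{equation}
with at most $N+1$ terms and nonnegative factors. Scale each $\theta_r$ and $\psi_r$ to have maximum one. Since $\Delta\le F_{\max}$, this gives $c_r\le\max S\le2F_{\max}$.

\emph{Step 2: a bound for one term.} Let $\gamma^*(a,v)\in\Gamma$ attain $F_{\min}(a,v)$, and put
\[
J(a,\bg;i,v)=\mathbf 1[\gamma^i=\gamma^*(a,v)],\qquad L=\lceil32K\ln(3H/\beta)\rceil.
\]
We claim that all $[0,1]$-valued functions $\theta(a,\bg)$ and $\psi(i,v)$ satisfy
\begin{equation}\label{eq:claim}
\E[\theta\psi\chi]\le\rho\,\E[\theta\psi]+2K\,\E[\theta\psi J]+L\beta/H.
\end{equation}
This is immediate if $\E\theta<\beta/H$, so assume otherwise. Call a block $i$ \emph{exceptional} if some $v$ has
\begin{equation}\label{eq:exceptional}
\E_{a,\bg}[\theta(a,\bg)J(a,\bg;i,v)]<\frac{\E\theta}{2K}.
\end{equation}
Suppose that there are $L$ exceptional blocks. Choose a witness $v$ for each, and let $Z(a,\bg)$ be the sum of $J$ over these $L$ pairs $(i,v)$. The blocks are distinct, so for each $a$ the variable $Z$ is binomial with parameters $L$ and $1/K$. By the Chernoff bound,
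\[
\Pr\left[Z<\frac{3L}{4K}\right]\le e^{-L/(32K)}\le\frac\beta{3H}\le\frac{\E\theta}3.
\]
Since $\theta\le1$, we obtain $\E[\theta Z]\ge\frac{3L}{4K}\cdot\frac23\E\theta=\frac L{2K}\E\theta$. This contradicts the sum of the $L$ inequalities \eqref{eq:exceptional}. Thus fewer than $L$ blocks are exceptional.

If $i$ is not exceptional, then
\[
\E[\theta\psi\chi\mid i]\le\E\theta\cdot\E_v\psi(i,v)\le2K\,\E[\theta\psi J\mid i].
\]
If $i$ is exceptional, apply \eqref{eq:rect} to $\E_{\bg}\theta(\cdot,\bg)$ and $\psi(i,\cdot)$ to get
\[
\E[\theta\psi\chi\mid i]\le\rho\,\E[\theta\psi\mid i]+\beta.
\]
Averaging over $i$ proves \eqref{eq:claim}.

\emph{Step 3: summing the terms.} Combining \eqref{eq:factor} and \eqref{eq:claim} gives
\[
\E[S\chi]-\rho\,\E S-2K\,\E[SJ]\le2(N+1)F_{\max}L\beta/H.
\]
Here $\E[S\chi]\ge\E[\bar F\chi]-\Delta/8$, $\E S=\E\bar F+\Delta/8$ and $K\E[SJ]=\E F_{\min}+\Delta/8$. The left side is therefore at least $\Delta/2$. The lemma follows from $L\le33K\ln(3H/\beta)$.\qed
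\end{proof}

\subsection{The optimal rate}
To satisfy Assumption \ref{as:scale}, we take $z$ to be an inner product. Condition \eqref{eq:rect} then comes from work on the Gap-Hamming problem \cite{cr,ry}. We use the following result of Rao and Yehudayoff \cite[Theorem 7 of the arXiv version]{ry}.

\begin{quote}
For all $\alpha,\delta'>0$ there is $\kappa>0$ with the following property. Let $U\subseteq\{\pm1\}^D$ have size $2^{\alpha D}$, let $v$ be uniform in $U$, and let $\vartheta\in[0,2\pi]$. Then all but at most $2^{(1-\alpha+\delta')D}$ vectors $a\in\{\pm1\}^D$ satisfy
\[
\big|\E_v\,e^{\mathrm i\vartheta a^Tv}\big|<2\exp\left(-\kappa D\sin^2(2\vartheta)\right).
\]
\end{quote}

\begin{lemma}\label{lem:ry}
For each integer $B\ge2$ there is $\kappa>0$ such that, for all $\omega>0$ and all multiples $D\ge4\omega^2$ of $B$, the function $\chi(a,v)=\cos(\omega a^Tv/\sqrt D)$ on $\{\pm1\}^D\times\{\pm1\}^D$ satisfies \eqref{eq:rect} with
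\[
\rho=2e^{-\kappa\omega^2},\qquad\beta=2^{-(1-2/B)D}.
\]
\end{lemma}
\begin{proof}
Let $\kappa$ be the least of the constants above for $\delta'=1/B$ and $\alpha\in\{1/B,2/B,\dots,1\}$. Both sides of \eqref{eq:rect} are affine in $\psi$, so we may take $\psi$ to be the indicator of a set $U'$. If $|U'|<2^{D/B}$, the left side is at most $\beta$. Otherwise $2^{\alpha D}\le|U'|<2^{(\alpha+1/B)D}$ for one of the listed $\alpha$.

Take $\vartheta=\omega/\sqrt D\le1/2$, so that $\sin(2\vartheta)\ge\vartheta$. Every $U\subseteq U'$ of size $2^{\alpha D}$ satisfies
\[
\E_a\big[\theta(a)\,\E_{v\in U}\chi(a,v)\big]\le\rho\,\E\theta+2^{(1/B-\alpha)D}.
\]
Averaging over all such $U$ gives the same bound for $U'$. Multiplying by $\E\psi<2^{(\alpha+1/B-1)D}$ yields \eqref{eq:rect}.\qed
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $m$ and all $P$ with $(\ln m)^2\le P\le m^{1-\delta}$. There is a system of at most $m$ disjunctions \eqref{eq:relu}, over a polytope with at most $m$ inequalities and satisfying Assumption \ref{as:scale}, for which every linear formulation of size at most $Pm$ has hull error at least $c/\sqrt{\ln P}$.
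\end{theorem}
\begin{proof}
Let $B=\lceil24/\delta\rceil$, and let $D$ be a multiple of $B$. Take $\mathcal A=\{\pm1\}^D$ and $\mathcal V_h=\{\pm1\}^{D/B}$. Cut $a$ into $B$ equal pieces $a_h$, and set
\[
z_h(a,v_h)=a_h^Tv_h/\sqrt D,\qquad R=\sqrt D.
\]
Then $t_a(\bx)=(a/\sqrt D)^T\phi(\bx)$ for the linear map
\[
\phi(\bx)=D^{-1/2}\Big(\sum_{i,u}x_{i,h,u}\,u\Big)_{h=1,\dots,B}.
\]
Since $\phi(\bx^{i,v})=v/\sqrt D$ is a unit vector, Assumption \ref{as:scale} holds.

We apply Lemma \ref{lem:sum} with $\chi=\cos(\omega z)$ and with $\rho,\beta$ from Lemma \ref{lem:ry}, where $\omega$ is a large integer chosen below. Put $T=\omega^3$, let $G$ consist of the multiples of $1/T$ in $[-T,T]$, and take $\Gamma=G^B$. The $z_h$ are independent, with $\E z_h^2=1/B$. The distance from $z_h$ to $G$ is at most $1/(2T)+z_h^2/(4T)$, so \eqref{eq:Fbounds} gives
\begin{equation}\label{eq:est}
\E F_{\min}\le2B/T,\qquad\E\bar F\le4BT,\qquad F_{\max}\le2(\sqrt D+BT).
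\end{equation}

Next we estimate $\E[\bar F\chi]$. The function $\bar F+|z|$ is a sum of nonnegative functions, each depending on a single $z_h$, and its mean is at most $3BT$. Moreover,
\[
\big|\E e^{\mathrm i\omega(z-z_h)}\big|=\cos(\omega/\sqrt D)^{D(1-1/B)}\le e^{-\omega^2/4}.
\]
By independence,
\begin{equation}\label{eq:kink}
\E[\bar F\chi]\ge-\E[|z|\cos(\omega z)]-3BTe^{-\omega^2/4}.
\end{equation}
Let $k(u)=ue^{-u^2/2}/\sqrt{2\pi}$. By the central limit theorem and $\E z^2=1$, the first term on the right of \eqref{eq:kink} tends, as $D\to\infty$, to
\[
-2\int_0^\infty k(u)\cos(\omega u)\,du=\frac2{\omega^2}\left(k'(0)+\int_0^\infty k''(u)\cos(\omega u)\,du\right).
\]
The last integral tends to zero as $\omega\to\infty$, and $2k'(0)=\sqrt{2/\pi}>1/2$. Hence, for all large $\omega$ and all $D$ large in terms of $\omega$,
\[
\E[\bar F\chi]-\rho\,\E\bar F-2\,\E F_{\min}\ge\frac1{2\omega^2}-3B\omega^3e^{-\omega^2/4}-8B\omega^3e^{-\kappa\omega^2}-\frac{4B}{\omega^3}.
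\]
Fix $\omega$ so large that $\rho\le1$ and the right side is at least $\Delta:=1/(4\omega^2)$. The quantities $\omega$, $T$, $K$ and $\Delta$ depend only on $\delta$.

It remains to choose $D$ and $H$. Let $Q=\min\{m,P^2\}$, and let $D$ be the largest multiple of $B$ with $2^D\le Q$. Since $P\ge(\ln m)^2$, $D$ tends to infinity with $m$. Let $H=\lfloor m/(B2^{D/B})\rfloor$. The instance has at most $m$ disjunctions, and $\X$ has at most $m$ inequalities. By Lemma \ref{lem:sum} and \eqref{eq:est}, hull error at most $\Delta/(16\sqrt D)$ requires
\[
N+1\ge c_1\frac{m\,2^{(1-3/B)D}}{\sqrt D\,\ln m}\ge c_2\,m\,\frac{Q^{1-\delta/8}}{\sqrt{\ln Q}\,\ln m},
\]
where $c_1,c_2>0$ depend only on $\delta$.

The last fraction divided by $P$ tends to infinity with $m$, uniformly in $P$. For $Q=m$ this follows from $P\le m^{1-\delta}$. For $Q=P^2$, the fraction is at least $P^{5/4}/\sqrt{2\ln P}$ because $\ln m\le\sqrt P$. Thus $N>Pm$ for large $m$. Since $D\le2\log_2P$, the theorem follows.\qed
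\end{proof}

The proof uses only feasible points with $y_a=t_a(\bx)_+$, so it also applies to the full graph of the ReLU layer. Together, the two theorems determine the trade-off.

\begin{corollary}\label{cor:law}
Fix $q\ge2$ and $\delta\in(0,1)$. Consider all systems \eqref{eq:system} with linear $g_k$ that satisfy Assumptions \ref{as:scale} and \ref{as:few}, with at most $m$ disjunctions, at most $m$ inequalities for $\X$, and at most $q$ for each $\Y_j$. Let $\varepsilon^*(m,P)$ be the supremum, over these systems, of the infimal hull error of a linear formulation of size at most $Pm$. Then, for large $m$,
\[
\varepsilon^*(m,P)=\Theta\left(\frac1{\sqrt{\ln P}}\right)\qquad\text{whenever}\quad(\ln m)^2\le P\le m^{1-\delta}.
\]
The constants depend only on $q$ and $\delta$. The same holds for the joint error.
\end{corollary}
\begin{proof}
The hull error is at most the joint error, so Theorem \ref{thm:lower} gives both lower bounds. By Remark \ref{rem:size}, size $Pm$ accommodates $\Omega(P)$ copies. For large $m$ this exceeds $P^{1/3}\ln(4m)$. Theorem \ref{thm:upper} with $\tau=1/2$ and $\varepsilon^2=3C\ln(2q)/\ln P$ gives both upper bounds.\qed
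\end{proof}

On this scale big-M corresponds to $P=O(1)$ and the convex hull formulation to $P=O(m)$. In the range of the corollary, approximating the hull of the whole system has the same worst-case rate as approximating the individual hulls.

\subsection{The role of the scaling}
One might hope to replace Assumption \ref{as:scale} by the weaker condition $|g_k|\le1$ on $\X$, which measures errors relative to the big-M coefficients. The next theorem shows that the convex hull formulation then has nearly optimal size, even for a fixed error.

\begin{theorem}\label{thm:bounded}
For every $\delta\in(0,1)$ there is $\varepsilon>0$ such that the following holds for all sufficiently large $m$. There is a system of at most $m$ disjunctions \eqref{eq:relu} with linear functions $|t_a|\le1$, over a polytope with at most $m$ inequalities, for which every linear formulation with hull error at most $\varepsilon$ has size at least $m^{2-\delta}$.
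\end{theorem}
\begin{proof}
Let $B>1/\delta$ be even, let $D$ be the largest multiple of $B$ with $2^D\le m$, and let $H=\lfloor m/(B2^{D/B})\rfloor$. Use \eqref{eq:domain}--\eqref{eq:ta} with
\[
\mathcal A=\mathbb F_2^D,\qquad\mathcal V_h=\mathbb F_2^{D/B},\qquad z_h=(-1)^{a_h^Tv_h},\qquad R=B.
\]
For $\Gamma=\{\pm1\}^B$ we have $F_{\min}=0$ and $F_{\max}\le4B$, and $\bar F+|z|$ is a constant no larger than $2B$.

Take $\chi=\pm\prod_hz_h=\pm(-1)^{a^Tv}$. As $D\to\infty$, the vector $(z_h)$ tends to the uniform distribution on $\{\pm1\}^B$. Under that distribution, $\E[|z|\prod_hz_h]$ is $2^{-B}$ times the $B$th finite difference of $|\cdot|$ on $\{-B,-B+2,\dots,B\}$. The second difference equals $4$ at the origin and vanishes elsewhere. With the appropriate sign of $\chi$, it follows that
\[
\E[\bar F\chi]\ \longrightarrow\ \kappa_B:=2^{2-B}\binom{B-2}{B/2-1}>0.
\]
The matrix $\chi$ is a Hadamard matrix, so for $\rho=\kappa_B/(8B)$,
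\[
\E[\theta\psi\chi]\le\sqrt{2^{-D}\,\E\theta\,\E\psi}\le\rho\,\E\theta\,\E\psi+\frac{2^{-D}}{4\rho}.
\]
For large $m$, Lemma \ref{lem:sum} therefore applies with $\beta=2^{-D}/(4\rho)$ and $\Delta=\kappa_B/2$. With $\varepsilon=\kappa_B/(32B)$ it gives $N=\Omega(m^{2-1/B}/\ln m)$, which exceeds $m^{2-\delta}$ for large $m$.\qed
\end{proof}

\section{Conclusions}
Sharing copies between disjunctions reduces their number from linear to logarithmic in $m$ at any fixed tolerance, and gives a relaxation close to the convex hull of the entire system. The resulting error $\Theta(1/\sqrt{\log P})$ is the best that linear formulations can achieve at $P$ times the big-M size, over almost the whole intermediate range.

These are worst-case statements about size and strength. The constants in Lemma \ref{lem:codebook} are too large for direct use, the number of nonzeros grows with $P$, and we make no claim about solution times. The Euclidean scaling is also pessimistic for sparse rows on a large box. Our hard instances do not have box domains, so a faster rate for boxes remains possible, as does a faster rate for semidefinite formulations.

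\end{document}
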